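# The Multiplexing Gain of Heavy-Tailed and Self-Similar Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much statistical multiplexing gain is guaranteed by the heavy-tailed self-similar (*htss*) envelope of Liebeherr, Burchard, and Ciucu. Consider $M$ independent stationary flows that share an envelope with tail index $\alpha\in(1,2)$ and Hurst parameter $H\in(0,1)$. In the worst case, the burst term in the *htss* envelope of their aggregate grows as $M^{1/\alpha}$ if $H<1/\alpha$, as $M^{1/\alpha}\log M$ if $H=1/\alpha$, and as $M^H$ if $H>1/\alpha$. Thus the growth $M^{1/\alpha}$ known for stable traffic does not extend to all flows with the same envelope when $H\ge1/\alpha$. The result follows from a multiplexing rule that allows unequal rates and burst constants and is optimal up to a constant factor. For $H>1/\alpha$ and a common envelope, we also derive a non-asymptotic backlog bound. It is optimal up to a constant factor for every number of flows, every utilization in $[1/2,1)$, and every violation probability up to $1/40$. An appendix treats envelopes with Gaussian tails and $H>1/2$.

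## I. Introduction

Since self-similarity was observed in Ethernet traffic [1], it has been asked how much a network gains by letting bursty flows share a link. For specific models there is an answer. The fluctuations of $M$ independent fractional Brownian motions grow as $M^{1/2}$, and those of $M$ independent $\alpha$-stable flows as $M^{1/\alpha}$.

The network calculus replaces such models by upper bounds. Liebeherr, Burchard, and Ciucu [2] introduced the *htss envelope*, which constrains the arrivals $A(s,t)$ in an interval $[s,t)$ by
$$
\Pr\big(A(s,t)>r(t-s)+\sigma(t-s)^H\big)\le K\sigma^{-\alpha}\qquad(\sigma>0).\tag{1}
$$
They derived end-to-end delay bounds from Eq. (1). They also remarked that the stable model of [3] has a multiplexing gain: for $M$ independent flows, $K$ becomes $MK$, whereas for synchronized flows it becomes $M^\alpha K$. We ask whether this gain belongs to the stable model or to the envelope. If flows are independent, stationary, and known only to satisfy Eq. (1), what is the envelope of their sum?

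Existing results do not settle this question. Limit theorems for heavy-tailed aggregates concern particular sources, such as On-Off flows [4], [5]. Multiplexing bounds for regulated or periodic flows [6]–[10] need a deterministic constraint. The calculus for independent flows in [11] convolves the violation probabilities, which leaves a burst term at least linear in $M$. Classical inequalities for heavy-tailed sums [12], [13] need moments that also control deviations *below* the mean, and Eq. (1) says nothing explicit about these.

We show that stationarity supplies the missing control. A flow that often falls far below its mean rate must also catch up, and the envelope on longer intervals limits how quickly it can do so. This leads to a multiplexing rule for $1<\alpha<2$. For $M$ flows with the same envelope, the best constant that can be guaranteed for the aggregate is of order
$$
MK\quad(H<1/\alpha),\qquad M(1+\log M)^\alpha K\quad(H=1/\alpha),\qquad M^{\alpha H}K\quad(H>1/\alpha).
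$$
In the last case, the Hurst parameter, which describes scaling in time, also governs scaling in the number of flows. The burst term of $M$ flows over a time $t$ is of the same order as that of one flow over a time $Mt$.

For $H>1/\alpha$, we then determine when this loss of gain affects the backlog. At a fixed small violation probability and a utilization of at least $1/2$, the backlog formula suggested by the stable model has the correct worst-case order precisely when the spare capacity of the link is at least of order $rM^{(H-1/\alpha)/(2H-1)}$.

Section II describes the model and the flows used in our lower bounds. Section III bounds the shortfalls of a single flow. Section IV contains the main results, the multiplexing rule and the backlog bound. Section V examines their scaling, and Section VI concludes.

## II. Stationary Flows with *htss* Envelopes

Throughout, $1<\alpha<2$ and $0<H<1$. We set $\beta=\alpha(1-H)$ and $\alpha'=\alpha/(\alpha-1)$. The letter $c$ denotes a positive constant that depends only on $\alpha$ and $H$ and may change from line to line.

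A *stationary flow* is a nonnegative random measure on the real line whose distribution is invariant under time shifts. Its mass on $[s,t)$ is $A(s,t)$. The flow *has parameters* $(r,K)$, with $r,K>0$, if Eq. (1) holds for all $s<t$. We write $a=K^{1/\alpha}$ and define the *excess*
$$
X(s,t)=A(s,t)-r(t-s),\qquad X(t)=X(0,t).
$$
Eq. (1) then reads $\Pr(X(t)>y)\le(at^H/y)^\alpha$ for $y>0$. For any event $F$, it gives
$$
E\big[[X(t)]_+1_F\big]\le\int_0^\infty\min\{\Pr(F),(at^H/y)^\alpha\}\,dy=\alpha' at^H\Pr(F)^{1-1/\alpha}.\tag{2}
$$
In particular, $nE[X(t)]=E[X(nt)]\le\alpha'a(nt)^H$ for every integer $n\ge1$. Letting $n\to\infty$, and using that arrivals are nonnegative, we obtain
$$
E[X(t)]\le0,\qquad X(t)\ge-rt.\tag{3}
$$

### A. Limits of a Single Time Scale

No multiplexing gain in $K$ can be deduced from Eqs. (1) and (3) by looking at one interval length at a time. Consider a random variable that equals $at^H$ with probability $rt/(rt+at^H)$, and $-rt$ otherwise. It satisfies both constraints at length $t$. The sum of $M$ independent copies equals $Mat^H$ with a probability that tends to one as $t\to\infty$. Any such argument therefore yields a constant of at least $M^\alpha K$.

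Stationarity is also needed. The deterministic arrivals $A(0,t)=rt+at^H$, for $t\ge0$, satisfy Eq. (1), and $M$ copies of them require the constant $M^\alpha K$.

### B. Periodic Flows

Let $f$ be a left-continuous function of period $P$ such that $f(u)+ru$ is nondecreasing, and let the phase $\Theta$ be uniform on $[0,P)$. Then
$$
X(s,t)=f(\Theta+t)-f(\Theta+s)
$$
defines a stationary ergodic flow with mean rate $r$. Different flows always have independent phases.

In a *triangular flow*, $f$ rises from zero with slope $h$ for a time $d$, falls back to zero with slope $-v$, where $0<v\le r$, and stays at zero for the rest of the period. Since
$$
X(t)\le h\min\{t,d\}\le hd^{1-H}t^H,\tag{4}
$$
the flow has parameters $(r,K)$ whenever $hd^{1-H}\le a$. If there is no flat phase, we call it a *sawtooth flow*.

If $\alpha H\ge1$, there is a second sufficient condition. The excess is positive only if the interval meets a rising phase, which has probability at most $(t+d)/P$. Since $\min\{x,1\}^\alpha(1+x)\le2x^{\alpha H}$, taking $x=t/d$ shows that a triangular flow has parameters $(r,K)$ whenever
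$$
2\,(d/P)\,h^\alpha d^{\beta}\le K.\tag{5}
$$

## III. Shortfalls with Heavy Tails

We measure the shortfalls of a flow by how large its mean excess becomes when they are cut off at a level $u$. Define
$$
\phi(x)=\begin{cases}x^\alpha,&H<1/\alpha,\\ x^\alpha\log^\alpha(e+1/x),&H=1/\alpha,\\ x^{1/H},&H>1/\alpha.\end{cases}
$$

**Lemma 1 (Shortfall Bound).** *A stationary flow with parameters $(r,K)$ satisfies, for all $t,u>0$,*
$$
E\big[\max\{X(t),-u\}\big]\le c\,u\,\phi(at^H/u).
$$

If the mean rate equals $r$, the left-hand side is $E[-u-X(t)]_+$, which is at least $u\Pr(X(t)\le-2u)$. The envelope then forces a lower tail of index $\min\{\alpha,1/H\}$, with a logarithmic factor when the two indices coincide.

The proof doubles the time scale repeatedly, a device familiar from maximal inequalities for stationary sequences [14]. A deterministic relative of the lemma is the passage from a one-sided Hölder condition to fractional bounded variation in the theory of conservation laws [15].

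**Proof.** Choose units so that $a=t=1$, and denote the given cutoff by $U$. If $U\le1$, the claim follows from Eq. (2), because $\phi(x)\ge x$ for $x\ge1$. For $U>1$, set
$$
\psi_j(u)=E\big[\max\{X(2^j),-u\}\big],\qquad m_j=\sup_{0<u\le U}u^{\alpha-1}[\psi_j(u)]_+ .
$$
By Eq. (2), $m_j\le\alpha'U^{\alpha-1}2^{jH}$.

For real $y,z$ and $u>0$,
$$
\max\{y,-u\}+\max\{z,-u\}\le\max\{y+z,-u\}+[y]_+1_{\{z<-u\}}+[z]_+1_{\{y<-u\}}.
$$
This is clear if $y,z\ge-u$. If $z<-u$, the left-hand side is at most $[y]_+-u$, and the case $y<-u$ is symmetric. We insert $y=X(0,2^j)$ and $z=X(2^j,2^{j+1})$. Stationarity and Eq. (2) give
$$
\psi_j(u)\le\tfrac12\psi_{j+1}(u)+\alpha'2^{jH}\Pr\big(X(2^j)<-u\big)^{1-1/\alpha}.\tag{6}
$$

Next, observe that $\psi_j(u/2)-\psi_j(u)\ge\frac u2\Pr(X(2^j)<-u)$. If $u\le U$ and $\psi_j(u)>0$, it follows that
$$
\Pr\big(X(2^j)<-u\big)\le\frac2u\,\psi_j(u/2)\le m_j(2/u)^\alpha .
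$$
Only such $u$ contribute to $m_j$. Multiplying Eq. (6) by $u^{\alpha-1}$ and taking the supremum, we find
$$
m_j\le\tfrac12m_{j+1}+\kappa\,2^{jH}m_j^{1-1/\alpha},\qquad\kappa=\alpha'2^{\alpha-1}.
$$
This implies
$$
m_j^{1/\alpha}\le(m_{j+1}/2)^{1/\alpha}+\kappa\,2^{jH}.\tag{7}
$$
Indeed, Eq. (7) is trivial if $m_j\le m_{j+1}/2$, and otherwise it follows on dividing by $m_j^{1-1/\alpha}$.

Let $J$ be the least integer with $2^{JH}\ge U$. Then $m_J\le\alpha'2^{J\alpha H}$, and iterating Eq. (7) yields
$$
m_0^{1/\alpha}\le\kappa\sum_{j=0}^J2^{j(H-1/\alpha)}.
$$
In the three cases of the definition of $\phi$, the sum is at most $c$, $c\log(e+U)$, and $cU^{1-1/(\alpha H)}$, respectively. The claim follows from $\psi_0(U)\le U^{1-\alpha}m_0$. $\square$

## IV. Multiplexing with *htss* Envelopes

### A. Envelope of the Aggregate

Given $K_1,\dots,K_M>0$, let $K_\Sigma=\sum_iK_i$ and $L_i=1+\log(K_\Sigma/K_i)$, and define
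$$
K^*=\begin{cases}\sum_iK_i,&H<1/\alpha,\\[2pt] \sum_iK_iL_i^\alpha,&H=1/\alpha,\\[2pt] \big(\sum_iK_i^{1/(\alpha H)}\big)^{\alpha H},&H>1/\alpha.\end{cases}
$$
In each case, $K^*\ge K_\Sigma$.

**Theorem 1 (*htss* Multiplexing Rule).** *Let $1<\alpha<2$ and $0<H<1$. There is a constant $c=c(\alpha,H)$ such that the following hold for all $M\ge1$ and all $r_i,K_i>0$.*

*(a) The aggregate of independent stationary flows with parameters $(r_i,K_i)$, $i=1,\dots,M$, has parameters $(\sum_ir_i,\;cK^*)$.*

*(b) There are independent stationary ergodic flows with parameters $(r_i,K_i)$ whose aggregate does not have parameters $(\sum_ir_i,\;K^*/c)$.*

The exponent in the third case can be anticipated. A $1/H$-stable Lévy motion without upward jumps is $H$-self-similar and has a light upper tail [16], so it satisfies the tail bound in Eq. (1). The sum of $M$ independent copies scales as $M^H$. This process is not a flow, since its increments are unbounded below. In the proof of part (b), silent periods take the place of its jumps.

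**Proof of (a).** Fix $t$. We apply Lemma 3 from Appendix B to the excesses $X_i(t)$, with $k_i=K_it^{\alpha H}$ and $U=(K^*)^{1/\alpha}t^H$. Set $x_i=(K_i/K^*)^{1/\alpha}$. Since $\phi(x/w)\le w^{-\alpha}\phi(x)$ for $0<w\le1$, Lemma 1 bounds the quantity $V(U)$ of Lemma 3 by
$$
V(U)\le c\sum_i\int_0^1w\,\phi(x_i/w)\,dw\le c\sum_i\phi(x_i).
$$
If $H\ne1/\alpha$, the last sum equals one. If $H=1/\alpha$, let $R=K^*/K_\Sigma\ge1$. Then $\log(e+1/x_i)\le L_i+1+\log R$, and so
$$
\sum_i\phi(x_i)\le2^{\alpha-1}\Big(1+\frac{(1+\log R)^\alpha}{R}\Big)\le c.
$$
Since $\log(e/\varepsilon)\le c\,\varepsilon^{-1/\alpha}$, Lemma 3 gives
$$
\Pr\Big(\sum_iX_i(t)>c\,(K^*/\varepsilon)^{1/\alpha}t^H\Big)\le\varepsilon\qquad(0<\varepsilon<1),
$$
which is the claimed envelope.

**Proof of (b).** It suffices to find admissible flows and numbers $t,y>0$ with
$$
y^\alpha t^{-\alpha H}\Pr\Big(\sum_iX_i(t)>y\Big)\ge K^*/c.\tag{8}
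$$
In each case we construct periodic flows that depend on $t$, and then take $t$ large.

*Case $H<1/\alpha$.* Let $v=\min_ir_i$ and $p_i=K_iv^{-\alpha}t^{-\beta}$, with $t$ so large that $\sum_ip_i\le1/4$. Let $f_i$ jump from $0$ to $vt$, return to zero with slope $-v$, and stay there until the end of a period of length $t/p_i$.

For any $\tau>0$, we have $X_i(\tau)\le vt$. The excess is positive only if the interval contains a jump and ends in a falling phase. This has probability at most $p_i\min\{\tau/t,1\}\le p_i(\tau/t)^{\alpha H}$. Hence flow $i$ has parameters $(r_i,K_i)$.

Moreover, $\Pr(X_i(t)>vt/2)=p_i/2$ and $\Pr(X_i(t)\ne0)\le2p_i$. Summing over the disjoint events that one excess is above $vt/2$ and all others vanish, we obtain
$$
\Pr\Big(\sum_iX_i(t)>vt/2\Big)\ge\frac14\sum_ip_i .
$$
This proves Eq. (8).

*Case $H>1/\alpha$.* Let $w_i=(K_i/K^*)^{1/(\alpha H)}$, so that $\sum_iw_i=1$. Take sawtooth flows with
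$$
d_i=4t/w_i,\qquad h_i=K_i^{1/\alpha}d_i^{H-1},\qquad v_i=r_i.
$$
They are admissible by Eq. (4). As $t\to\infty$, we have $h_i\to0$, so the fraction of time spent in falling phases tends to zero. The probability that $[0,t)$ lies in a rising phase of every flow therefore tends to $\prod_i(1-w_i/4)\ge3/4$. On this event,
$$
\sum_iX_i(t)=\sum_ih_it=4^{H-1}(K^*)^{1/\alpha}t^H,
$$
which proves Eq. (8).

*Case $H=1/\alpha$.* Set
$$
w_i=K_iL_i^\alpha/K^*,\qquad n_i=8/w_i,\qquad G=(4K^*t)^{1/\alpha},\qquad g_i=G/L_i.
$$
Then $\sum_iw_i=1$ and $g_i^\alpha=K_in_it/2$. Let
$$
f_i(u)=g_i\log(1+u/t)\qquad(0\le u\le n_it).
$$
The period is completed by a fall to zero with slope $-r_i$. The fall lasts $s_i=g_i\log(1+n_i)/r_i$, and $s_i/t\to0$ as $t\to\infty$.

We check the envelope, omitting the index $i$. Consider an interval of length $\tau$ that starts at a phase $u\in(0,nt]$. Since $f(z)\le g\log(1+z/t)$ for all $z\ge0$, we have $X(\tau)\le g\log(1+\tau/u)$. Thus $X(\tau)>y$ requires
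$$
u<\frac{\tau}{e^{y/g}-1}\le\tau(g/y)^\alpha,
$$
where we used $e^x-1\ge\max\{x,x^2\}$ for $x\ge0$. These phases have probability at most $\tau g^\alpha/(nty^\alpha)=K\tau y^{-\alpha}/2$.

The interval starts in a falling phase with probability at most $s/(nt)$. In that case we use
$$
[X(\tau)]_+^\alpha\le g^\alpha\min\{\tau/t,\log(1+n)\}^\alpha\le g^\alpha(\tau/t)\log^{\alpha-1}(1+n).
$$
By Markov's inequality, these phases contribute at most
$$
\tfrac12K\tau y^{-\alpha}\cdot(s/t)\log^{\alpha-1}(1+n)
$$
to $\Pr(X(\tau)>y)$. For large $t$, the two contributions add up to at most $K\tau y^{-\alpha}$, for all $\tau$ and $y$. The flows are therefore admissible.

Let $F$ be the event that $[0,t)$ lies in a rising phase of every flow. Its probability tends to $\prod_i(1-1/n_i)\ge7/8$. Conditionally on $F$, the excesses are independent, and
$$
X_i(t)=g_i\log\Big(1+\frac1{1+\xi_i}\Big)\in\Big[\frac{g_i}{2+\xi_i},\,G\Big],
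$$
where $\xi_i$ is uniform on $[0,n_i-1]$. Since $w_i\le e^{1-L_i}L_i^2\le4e^{-L_i/4}$, we obtain
$$
E[X_i(t)\mid F]\ge\frac{g_i}{n_i}\log\frac{n_i}2=\frac{Gw_i}{8L_i}\log\frac4{w_i}\ge\frac{Gw_i}{32}.
$$
The sum thus has a conditional mean $\mu\ge G/32$ and a conditional variance of at most $G\mu\le32\mu^2$. By the Paley–Zygmund inequality, it exceeds $G/64$ with conditional probability at least $1/132$. This proves Eq. (8). $\square$

**Example.** All three case studies in [2] have $H\ge1/\alpha$. For the parameters of the Pareto source, $H=1/\alpha$, the worst-case burst term exceeds the stable prediction by a factor of order $\log M$. For $\alpha=1.6$ and $H=0.8$, it grows as $M^{0.8}$ instead of $M^{0.625}$. For the parameters fitted to the Munich trace, $\alpha=1.98$ and $H=0.93$, it grows as $M^{0.93}$ instead of about $M^{0.51}$. These figures describe what the envelopes guarantee. A particular source may multiplex better.

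### B. Sample Path Bound

The flows in Theorem 1(b) reach the worst case on very long intervals. On shorter ones, the constraint $X(t)\ge-rt$ gives a better bound, which we need for the backlog.

For the rest of this section, let $H>1/\alpha$, and consider $M$ independent stationary flows with parameters $(r,K)$. They need not have the same distribution. Set
$$
p=1/H,\qquad H'=(3-p)/2,\qquad \ell=\log(e/\varepsilon).
$$
Since $1/2<H<1$, we have $H<H'<1$. Define
$$
\Gamma(t,\varepsilon)=a(M/\varepsilon)^{1/\alpha}t^H+\min\Big\{aM^H\ell^{1-H}t^H,\ \big(Ma^pr^{2-p}\ell\big)^{1/2}t^{H'}\Big\}.\tag{9}
$$
The exponent $H'$ is the Hurst parameter found in [4] for the Gaussian limit of On-Off sources whose periods have tail index $p$.

**Lemma 2 (Sample Path Bound for the Aggregate).** *Under these assumptions, let $Y(s)=\sum_iX_i(-s,0)$. For every $T>0$ and $0<\varepsilon<1$, with probability at least $1-\varepsilon$,*
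$$
Y(s)\le c\,\Gamma(T,\varepsilon)\max\{1,s/T\}\qquad\text{for all }s\ge0.
$$

**Proof.** We begin with a single interval. By Eq. (3), $E[\max\{X_i(t),-u\}]\le0$ for $u\ge rt$. Using Lemma 1 for smaller $u$, we find that the quantity $V(U)$ in Lemma 3 satisfies
$$
V(U)\le c\,Ma^pt\;U^{-2}\min\{U,rt\}^{2-p}.
$$
Let $\ell U_0$ denote the minimum in Eq. (9). Then $V(U)\le c\ell$ for all $U\ge U_0$. Lemma 3 with $U=\max\{U_0,aM^{1/\alpha}t^H\}$ gives
$$
\Pr\Big(\sum_iX_i(t)>c\,\Gamma(t,\varepsilon)\Big)\le\varepsilon.\tag{10}
$$

We extend this bound to sample paths by Kolmogorov's chaining argument. For $\lambda\ge1$, Eq. (9) implies
$$
\Gamma(t/\lambda,\varepsilon)\le\lambda^{-H}\Gamma(t,\varepsilon),\quad\Gamma(\lambda t,\varepsilon)\le\lambda^{H'}\Gamma(t,\varepsilon),\quad\Gamma(t,\varepsilon/\lambda)\le\lambda^{1/\alpha}\Gamma(t,\varepsilon).\tag{11}
$$
The last inequality uses $\ell+\log\lambda\le\lambda\ell$ and $1-H<1/2<1/\alpha$. Choose $\eta>0$ with $1+\eta<\alpha H$ and $H'+\eta/\alpha\le1$.

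For each $j\ge0$, divide $[-T,0)$ into $2^j$ equal intervals, and apply Eq. (10) to each of them with violation probability $\varepsilon(1-2^{-\eta})2^{-j(1+\eta)}$. These probabilities add up to $\varepsilon$. If there is no violation, the aggregate excess on every interval of level $j$ is at most
$$
c\,2^{-j(H-(1+\eta)/\alpha)}\,\Gamma(T,\varepsilon),
$$
which is summable in $j$. If $s/T\in[0,1]$ is a dyadic rational, then $[-s,0)$ is a disjoint union of at most one interval from each level. Other values of $s$ are covered by $Y(s)\le Y(s')+Mr(s'-s)$ with dyadic $s'\downarrow s$. Hence
$$
\Pr\Big(\sup_{0\le s\le T}Y(s)>c\,\Gamma(T,\varepsilon)\Big)\le\varepsilon.
$$

Finally, we sample time geometrically, as in [2]. For each $j\ge0$, apply the last bound with horizon $2^jT$ and violation probability $\varepsilon(1-2^{-\eta})2^{-j\eta}$. By Eq. (11), with probability at least $1-\varepsilon$ we have $\sup_{s\le2^jT}Y(s)\le c\,2^j\Gamma(T,\varepsilon)$ for all $j$. This implies the claim. $\square$

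### C. Single Node Backlog Analysis

Let the flows share a work-conserving link of capacity $C=Mr+\Delta$, where $\Delta>0$ is the *spare capacity*. The stationary backlog is
$$
B=\sup_{s\ge0}\{Y(s)-\Delta s\}.
$$
It stochastically dominates the backlog, at any time, of a link that starts empty. Define
$$
b=\Big(\frac{a\,(\Phi_1+\Phi_2)}{\Delta^H}\Big)^{\frac1{1-H}},\qquad\Phi_1=\Big(\frac M\varepsilon\Big)^{1/\alpha},\qquad\Phi_2=M^H\ell^{1-H}\min\Big\{1,\frac{\ell r}\Delta\Big\}^{2H-1}.\tag{12}
$$

**Theorem 2 (Worst-Case Backlog).** *Let $1<\alpha<2$ and $1/\alpha<H<1$. There is a constant $c=c(\alpha,H)$ such that the following hold for all $M\ge1$ and all $r,K,\Delta>0$.*

*(a) For any $M$ independent stationary flows with parameters $(r,K)$ and any $0<\varepsilon<1$, we have $\Pr(B>cb)\le\varepsilon$.*

*(b) If $\Delta\le Mr$ and $0<\varepsilon\le1/40$, there are $M$ independent stationary ergodic flows with parameters $(r,K)$ for which $\Pr(B\ge b/c)>\varepsilon$.*

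The two terms describe different causes of congestion. The term $\Phi_1$ accounts for a large burst of one flow. The term $\Phi_2$ accounts for periods in which no flow has a burst, but too few flows are below their mean rate.

**Proof of (a).** Each of the three monomials in Eq. (9), divided by $t$, decreases in $t$. They equal $\Delta t$ when $(\Delta t)^{1-H}$ is $a\Delta^{-H}$ times
$$
(M/\varepsilon)^{1/\alpha},\qquad M^H\ell^{1-H},\qquad M^H\ell^{1-H}(\ell r/\Delta)^{2H-1},
$$
respectively. Therefore $\Gamma(b/\Delta,\varepsilon)\le2b$. For $T=\lambda b/\Delta$ with $\lambda\ge1$, Eq. (11) gives $\Gamma(T,\varepsilon)\le2\lambda^{H'-1}\Delta T$. If $\lambda$ is a sufficiently large constant, Lemma 2 shows that, with probability at least $1-\varepsilon$, we have $Y(s)\le\Delta\max\{T,s\}$ for all $s$. On this event, $B\le\lambda b$.

**Proof of (b).** It suffices to obtain, for each $j\in\{1,2\}$, a backlog of at least $(a\Delta^{-H}\Phi_j)^{1/(1-H)}/c$ with probability above $\varepsilon$. We use that
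$$
\Pr(B\ge\Delta t)\ge\Pr\Big(\sum_iX_i(t)\ge2\Delta t\Big).\tag{13}
$$

*The term $\Phi_1$.* Take triangular flows with $h=3\Delta$, $v=r$, and $d/P=q=8\varepsilon/M$, and choose $d$ to give equality in Eq. (5). The rising and falling phases fit into a period, because $q(1+h/r)\le32\varepsilon<1$.

Let $t=d/2$, and let $F_i$ be the event that $[0,t)$ lies in a rising phase of flow $i$. Then $\Pr(F_i)=q/2$, and $X_i(t)=3\Delta t$ on $F_i$. Each flow spends a fraction $qh/r$ of the time in falling phases, so $E[-X_j(t)]_+\le3q\Delta t$. By Markov's inequality and the union bound,
$$
\Pr\Big(\sum_{j\ne i}X_j(t)<-\Delta t\Big)\le24\varepsilon,\qquad\Pr\Big(\bigcup_{j\ne i}F_j\Big)\le4\varepsilon.
$$
Both events are independent of $F_i$. The events that $F_i$ occurs while neither of these two does are disjoint for different $i$. Thus the right-hand side of Eq. (13) is at least $4\varepsilon(1-28\varepsilon)>\varepsilon$. Equality in Eq. (5) gives $(\Delta t)^{1-H}\ge a\Delta^{-H}\Phi_1/c$, as required.

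*The term $\Phi_2$.* Set
$$
k=\big\lfloor\tfrac13\log(1/\varepsilon)\big\rfloor,\quad n=\lfloor M/k\rfloor,\quad D=\Delta/k,\quad v=\min\{r,D\},\quad m=1600(D/v)^2.
$$
Then $k\ge1$ and $\ell\le7k$, so that
$$
\Phi_2\le c\,M^Hk^{1-H}(v/D)^{2H-1}.\tag{14}
$$
If $m>n$, then $M/k\le2m$, and hence $v/D\le c\sqrt{k/M}$. Eq. (14) gives $\Phi_2\le c\sqrt{Mk}\le c\,\Phi_1$, and the previous construction suffices.

Suppose that $m\le n$. Form $k$ groups of $n$ sawtooth flows with falling slope $-v$, rising slope $h=mv/n\le v$, and $hd^{1-H}=a$. Any remaining flows send at the constant rate $r$. Let $t=hd/v$ be the length of a falling phase. Then $t\le d$, and the period is at most $2d$.

The excess $X_i(t)$ of a sawtooth flow has mean zero and satisfies $|X_i(t)|\le vt$. If the interval starts within $t/4$ of the beginning of a falling phase, then $X_i(t)\le-vt/2$. This has probability at least $t/(4d)=h/(4v)$. The excess $Z$ of one group therefore has variance
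$$
\varsigma^2\ge n\cdot\frac{(vt)^2}4\cdot\frac h{4v}=100(Dt)^2.
$$
By the Berry–Esseen theorem [17], the distribution function of $Z/\varsigma$ differs from the standard normal one by at most
$$
\varsigma^{-3}\sum_iE|X_i(t)|^3\le vt/\varsigma\le1/10,
$$
where the sum runs over the group. It follows that
$$
\Pr(Z>2Dt)\ge\Pr(Z>\varsigma)\ge0.158-0.1>e^{-3}.
$$
All $k$ groups exceed $2Dt$ with probability greater than $e^{-3k}\ge\varepsilon$. By Eq. (13), $\Pr(B\ge\Delta t)>\varepsilon$.

It remains to estimate $\Delta t$. Since $n\ge M/(2k)$, we have $h\le3200(\Delta/M)(D/v)$. Using $(hd)^{1-H}=ah^{-H}$, we obtain
$$
(\Delta t)^{1-H}=(\Delta/v)^{1-H}ah^{-H}\ge\frac1c\,a\Delta^{-H}M^Hk^{1-H}(v/D)^{2H-1}.
$$
Together with Eq. (14), this completes the proof. $\square$

## V. Scaling of Backlog Bounds

We now fix $r$, $K$, $H>1/\alpha$, and $\varepsilon\le1/40$, and let $M\to\infty$ with $\Delta\le Mr$. By Theorem 2, the largest possible $(1-\varepsilon)$-quantile of the backlog is
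$$
\Theta\Big(\big(\Delta^{-H}\Phi\big)^{\frac1{1-H}}\Big),\qquad\Phi=M^{1/\alpha}+M^H\min\{1,r/\Delta\}^{2H-1}.\tag{15}
$$

**Comparison with the stable model.** Equating the burst term $(MK/\varepsilon)^{1/\alpha}t^H$ of a stable aggregate with $\Delta t$ gives Eq. (15) with $M^{1/\alpha}$ in place of $\Phi$. This formula has the correct worst-case order if and only if
$$
\Delta/r=\Omega(M^\gamma),\qquad\gamma=\frac{H-1/\alpha}{2H-1}<\frac12.
$$
For the two parameter sets with $H>1/\alpha$ in the example above, $\gamma$ is about $0.29$ and $0.49$.

**Fixed spare capacity.** The worst-case backlog grows as $M^{H/(1-H)}$. The stable formula gives the smaller order $M^{1/\beta}$.

**Fixed utilization.** If $\Delta$ is proportional to $M$, the worst-case backlog of the entire aggregate decreases as $M^{-(\alpha H-1)/\beta}$. In this regime, the gain of the stable model is guaranteed for the backlog, although by Theorem 1 it is not guaranteed for the envelope.

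**Fixed buffer.** To keep the quantile below a given level for all admissible flows, a spare capacity of order $M^{1/(\alpha H)}$ is necessary and sufficient. This follows from Eq. (15), because $\gamma<1/(\alpha H)<1$.

**Multiple nodes.** Since $\ell^H\le c\,\varepsilon^{-1/\alpha}$ for all $\varepsilon\in(0,1)$, we have $\Phi_1+\Phi_2\le c\,\varepsilon^{-1/\alpha}\Phi$. For every $\Delta>0$, Theorem 2(a) therefore provides the sample path envelope $(Mr+\Delta)t+\sigma$ with violation probability
$$
c\,K\Phi^\alpha\Delta^{-\alpha H}\sigma^{-\beta}.
$$
This has the form used for leftover service in [2]. It can be inserted into the multi-node analysis given there whenever the cross traffic at a node consists of $M$ such flows.

## VI. Conclusions

For independent stationary flows, the *htss* envelope guarantees a multiplexing gain. The worst-case burst term grows with the exponent $\max\{H,1/\alpha\}$, with an additional logarithm at $H=1/\alpha$. The gain can be smaller than in the stable model because a one-sided envelope allows flows to send slightly above their mean rate for a long time and to compensate by rare silences. For $H>1/\alpha$, we have determined the loads at which this behavior changes the order of the worst-case backlog.

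We have not optimized the constants, and our extremal flows depend on $M$. For $H\le1/\alpha$, Theorem 1 and the results of [2] give valid backlog bounds, but we have not determined their optimal dependence on the load.

## Appendix A. Multiplexing with Gaussian Tails

The appendix of [2] considers the envelope
$$
\Pr\big(X(t)>\sigma t^H\big)\le Ke^{-\sigma^2/(2\nu^2)}\qquad(\sigma,t>0),\tag{16}
$$
which fractional Brownian motion satisfies. For $H>1/2$, this envelope does not guarantee the square-root scaling of that model. In this appendix, constants depend on $H$ and $K$.

**Theorem 3 (Gaussian Multiplexing Rule).** *Let $1/2<H<1$. The aggregate of $M$ independent stationary flows satisfying Eq. (16) obeys*
$$
\Pr\Big(\sum_iX_i(t)>x\,\nu(Mt)^H\Big)\le c\,e^{-x^2/c}\qquad(x,t>0).
$$
*For every $M$, there are such flows and a time $t$ with $\Pr\big(\sum_iX_i(t)>\nu(Mt)^H/c\big)\ge1/c$.*

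**Proof.** Fix $\alpha\in(1/H,2)$. Eq. (16) implies an *htss* envelope with $a=c\nu$. For $Z=X_i(t)/(\nu t^H)$ and $\theta,w>0$, Lemma 1 gives
$$
E[\max\{\theta Z,-w\}]\le c\,w(\theta/w)^{1/H}.
$$
Since $\theta z\le\theta^2+z^2/4$, Eq. (16) also gives $E\big[[Z]_+^2e^{\theta Z}\big]\le ce^{\theta^2}$. We use the inequality
$$
e^z\le1+\int_0^1\max\{z,-w\}\,dw+[z]_+^2e^z,
$$
which follows from Eq. (17) below for $z\le0$ and from Taylor's theorem for $z>0$. It yields
$$
E[e^{\theta Z}]\le1+c\theta^{1/H}+c\theta^2e^{\theta^2}\le\exp\big(c\theta^{1/H}+c\theta^2\big).
$$
With $\theta=\lambda M^{-H}$, the product over the $M$ flows is at most $\exp(c+c\lambda^2)$. The Chernoff bound proves the first claim.

For the second claim, take the sawtooth flows from Theorem 1(b) with $K_i=\nu^\alpha$. They satisfy $X_i(\tau)\le\nu\tau^H$ for all $\tau$. Keep each flow independently with probability $\pi=\min\{1,Ke^{-1/2}\}$, and otherwise replace it by a constant-rate flow. The resulting flows satisfy Eq. (16). With probability at least $\pi/2$, at least $\pi M/2$ flows are kept. Independently of this, for large $t$, all the sawtooth flows have excess $4^{H-1}\nu(Mt)^H/M$ with probability at least $1/2$. $\square$

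## Appendix B. A Technical Lemma

The following estimate uses the truncation method of Fuk and Nagaev [13]. The negative parts of the variables enter only through the quantity bounded in Lemma 1.

**Lemma 3.** *Let $X_1,\dots,X_M$ be independent, with $\Pr(X_i>y)\le k_iy^{-\alpha}$ for all $y>0$. Set $k_\Sigma=\sum_ik_i$ and*
$$
V(U)=U^{-2}\sum_i\int_0^UE[\max\{X_i,-u\}]\,du.
$$
*Then, for $U\ge k_\Sigma^{1/\alpha}$ and $0<\varepsilon<1$,*
$$
\Pr\Big(\sum_iX_i>UV(U)+cU\log(e/\varepsilon)+c\,(k_\Sigma/\varepsilon)^{1/\alpha}\Big)\le\varepsilon.
$$

**Proof.** Write $X_i=\min\{X_i,U\}+[X_i-U]_+$, and let $c_0=2/(2-\alpha)$. Integrating the tail bound gives
$$
E\big[\min\{[X_i]_+,y\}^2\big]\le c_0k_iy^{2-\alpha}\qquad(y>0).
$$
For every real $z$,
$$
e^{\min\{z,1\}}\le1+\int_0^1\max\{z,-w\}\,dw+\min\{[z]_+,1\}^2.\tag{17}
$$
Indeed, on the ranges $z\le-1$, $-1\le z\le0$, $0\le z\le1$, and $z\ge1$, the right-hand side equals $1/2$, $1+z+z^2/2$, $1+z+z^2$, and $2+z$, respectively. Inserting $z=X_i/U$ and using independence, we obtain
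$$
E\Big[\exp\Big(U^{-1}\sum_i\min\{X_i,U\}\Big)\Big]\le e^{V(U)+c_0}.
$$
Thus $\sum_i\min\{X_i,U\}$ exceeds $U\big(V(U)+c_0+\log(3/\varepsilon)\big)$ with probability at most $\varepsilon/3$.

Now let $y=(3k_\Sigma/\varepsilon)^{1/\alpha}$ and $Z_i=\min\{[X_i-U]_+,y\}$. Except on an event of probability at most $\varepsilon/3$, no $X_i$ exceeds $y$, and then $Z_i=[X_i-U]_+$ for all $i$. Furthermore,
$$
\sum_iE[Z_i]\le\frac{k_\Sigma U^{1-\alpha}}{\alpha-1}\le\frac U{\alpha-1},\qquad\sum_i\operatorname{Var}(Z_i)\le c_0k_\Sigma y^{2-\alpha}=\frac{c_0y^2\varepsilon}3.
$$
By Chebyshev's inequality, $\sum_iZ_i$ exceeds $U/(\alpha-1)+\sqrt{c_0}\,y$ with probability at most $\varepsilon/3$. The union bound over the three exceptional events proves the lemma. $\square$

## References

[1] W. E. Leland, M. S. Taqqu, W. Willinger, and D. V. Wilson, "On the self-similar nature of Ethernet traffic (extended version)," *IEEE/ACM Trans. Networking*, vol. 2, 1994.

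[2] J. Liebeherr, A. Burchard, and F. Ciucu, "Delay bounds for networks with heavy-tailed and self-similar traffic," arXiv:0911.3856, 2009. Journal version: "Delay bounds in communication networks with heavy-tailed and self-similar traffic," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[3] A. Karasaridis and D. Hatzinakos, "Network heavy traffic modeling using α-stable self-similar processes," *IEEE Trans. Commun.*, vol. 49, 2001.

[4] M. S. Taqqu, W. Willinger, and R. Sherman, "Proof of a fundamental result in self-similar traffic modeling," *Comput. Commun. Rev.*, vol. 27, 1997.

[5] T. Mikosch, S. Resnick, H. Rootzén, and A. Stegeman, "Is network traffic approximated by stable Lévy motion or fractional Brownian motion?" *Ann. Appl. Probab.*, vol. 12, 2002.

[6] R. Boorstyn, A. Burchard, J. Liebeherr, and C. Oottamakorn, "Statistical service assurances for traffic scheduling algorithms," *IEEE J. Sel. Areas Commun.*, vol. 18, 2000.

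[7] C.-S. Chang, Y.-M. Chiu, and W. T. Song, "On the performance of multiplexing independent regulated inputs," in *Proc. ACM Sigmetrics*, 2001.

[8] M. Vojnović and J.-Y. Le Boudec, "Bounds for independent regulated inputs multiplexed in a service curve network element," *IEEE Trans. Commun.*, vol. 51, 2003.

[9] Y. Ying, F. Guillemin, R. Mazumdar, and C. Rosenberg, "Buffer overflow asymptotics for multiplexed regulated traffic," *Perform. Eval.*, vol. 65, 2008.

[10] S. M. Tabatabaee, A. Bouillard, and J.-Y. Le Boudec, "Quasi-deterministic burstiness bound for aggregate of independent, periodic flows," arXiv:2305.14946, 2023.

[11] Y. Jiang, "Analysis of stochastic service guarantees in communication networks: A basic calculus," arXiv:cs/0511008, 2005.

[12] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.

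[13] D. Kh. Fuk and S. V. Nagaev, "Probability inequalities for sums of independent random variables," *Theory Probab. Appl.*, vol. 16, 1971.

[14] M. Peligrad and S. Utev, "A new maximal inequality and invariance principle for stationary sequences," *Ann. Probab.*, vol. 33, 2005.

[15] C. Bourdarias, M. Gisclon, and S. Junca, "Fractional BV spaces and applications to scalar conservation laws," *J. Hyperbolic Differ. Equ.*, vol. 11, 2014.

[16] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

[17] P. van Beek, "An application of Fourier methods to the problem of sharpening the Berry–Esseen inequality," *Z. Wahrsch. Verw. Gebiete*, vol. 23, 1972.
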